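\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Short Convergence Proof for Bregman Projection Gradient Algorithms
for Multi-Split Multiple-Set Implicit Convex Feasibility Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
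\maketitle

\begin{abstract}
We give a short, self-contained proof of the main convergence theorem of Dey,
Gibali and Reich for the multi-split multiple-set implicit convex feasibility
problem. It covers their simultaneous projection gradient algorithm in the
nonconvex, convex and quadratic growth cases, under the original hypotheses, for
all the original step sizes, and with the same or better constants. A single
minimization, over a line segment and the untranslated constraint sets together,
yields both the descent inequality and the gradient formula for the proximity
function. Danskin's theorem and the continuity theory of Bregman projections onto
moving sets are therefore not needed. In the convex case, convergence and all
three rates come from one further inequality. That inequality and a truncated
distance also give a short proof of their theorem on the cyclic algorithm, by an
argument which is valid for an arbitrary order of the constraints.
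\end{abstract}

\section{Introduction}\label{sec:intro}

A feasibility problem is called \emph{implicit} if its constraint sets move with
the unknown, and \emph{split} if some of its constraints concern linear images of
the unknown. Consider linear operators $A_j:\R^n\to\R^{m_j}$ and point-to-set
operators $C_i:\R^n\to2^{\R^n}$ and $Q_h^j:\R^{m_j}\to2^{\R^{m_j}}$ with
nonempty, closed and convex values, where $1\le i\le r$, $1\le j\le t$ and
$1\le h\le\ell_j$. The \emph{multi-split multiple-set implicit convex feasibility
problem} of Censor and Dey \cite{CD} asks for a point $x\in\R^n$ with
\begin{equation}\label{problem}
x\in C_i(x)\ \text{ for all } i,\qquad
A_jx\in Q_h^j(A_jx)\ \text{ for all } j,h. \tag{MSMS-ICFP}
\end{equation}
Its solution set is denoted by $\varTheta$.

\subsection{Previous work and motivation}

Projection methods for implicit constraints were studied in \cite{CGLS}. In
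\cite{CD}, the problem \eqref{problem} is solved by gradient descent on a
proximity function in two situations: affinely moving sets with the Euclidean
distance, and fixed sets with Bregman distances. Dey, Gibali and Reich \cite{DGR}
allow Bregman distances and nonlinear translations together. Their main result
\cite[Theorems 3.2--3.5]{DGR} is the convergence, with rates, of a simultaneous
algorithm. They also prove the convergence of a cyclic version
\cite[Theorem 3.6]{DGR}. We know of no other proof in this generality.

The proof in \cite{DGR} starts with the continuity of the Bregman projection onto
a moving set, obtained from inner and outer semi-continuity. Continuity allows a
reduction to compact sets, where Danskin's theorem gives the gradient. The descent
lemma and the Baillon--Haddad theorem are then invoked, and each rate is derived
separately. For the cyclic algorithm, following \cite{CDZ}, a whole period is
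compared with a gradient step for an auxiliary function, and the error is
estimated.

Our starting point is that the convergence theorems already \emph{assume} that the
search direction is Lipschitz continuous. This assumption can be used before the
direction is known to be a gradient, and most of the preparatory theory then
becomes unnecessary.

\subsection{Main contributions}

The proofs below use only calculus, compactness and the first-order inequalities
for convex and strongly convex functions. No result of \cite{DGR} is used. There
are three simplifications.

\begin{enumerate}
\item We prove the descent inequality first, and read off differentiability from
it (Proposition~\ref{prop:descent}). This one argument replaces Propositions 3.1,
3.2, 3.5 and 3.6 and Corollaries 3.1 and 3.2 of \cite{DGR}, together with
Danskin's theorem and the descent lemma, in the proof of convergence.

\item For a convex proximity function, we obtain convergence and all three rates
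from the single estimate \eqref{eq:key} (Theorem~\ref{thm:main}). No nonlinear
recurrence has to be solved.

\item For the cyclic algorithm, we show that a truncated distance to an
accumulation point decreases up to summable errors (Theorem~\ref{thm:blocks}).
This replaces the period-averaged function, Propositions 3.8--3.10 and the
concluding three-step argument of \cite{DGR}.
\end{enumerate}

Several ingredients are borrowed. The proximity function is written as a minimum
over a fixed set in the proof of \cite[Proposition 3.5]{DGR}. Differentiating with
the minimizer held fixed is the principle behind envelope theorems (see
\cite{MS}), and subtracting a small linear term is a classical device for proving
monotonicity. The computation in Lemma~\ref{lem:step} is the standard proof of the
Baillon--Haddad inequality (compare \cite[Theorem 2.1.5]{Nes}), and the
telescoping and Fej\'er arguments are classical \cite{BB,Nes}. For linear rates
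under quadratic growth, see \cite{NNG}. The form of Theorem~\ref{thm:blocks}, and
the idea of separating the constraints which hold at an accumulation point from
those which fail there, go back to the work of Aharoni and Censor \cite{AC} on
orthogonal projections. Censor, Reem and Zaknoon \cite{CRZ} extended that work to
continuous cutters. For Theorem~\ref{thm:blocks} we claim only the short proof and
its application here.

\subsection{The organization of this paper}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} treats, in
turn, the proximity function, the simultaneous algorithm and the cyclic algorithm.
Section~\ref{sec:conclusion} comments on the scope of the argument.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm
and $J_\tau$ for the Jacobian of a map $\tau$. Let $f\in\mathcal C^2(\R^m)$ be
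strongly convex with modulus $\gamma>0$. Its \emph{Bregman distance} satisfies
\begin{equation}\label{eq:bregman}
D_f(u,y):=f(u)-f(y)-\ip{\nabla f(y)}{u-y}\ge\frac\gamma2\|u-y\|^2,
\end{equation}
and is a $\mathcal C^1$ function of $(u,y)$ with
\begin{equation}\label{eq:partials}
\nabla_uD_f(u,y)=\nabla f(u)-\nabla f(y),\qquad
\nabla_yD_f(u,y)=-\nabla^2f(y)(u-y).
\end{equation}
The function $D_f(\cdot,y)$ is coercive and strictly convex, so it has exactly one
minimizer on each nonempty, closed and convex set $C$. This minimizer is the
\emph{Bregman projection} $P_C^f(y)$.

\begin{definition}[\cite{CDZ}]
Let $q$ be a positive integer. Positive numbers $\sigma_k$, $k\ge0$, form a
\emph{$q$-steering sequence} if $\sum_k\sigma_k=\infty$ and, as $k\to\infty$, we
have $\sigma_k\to0$, $\sigma_{k+1}/\sigma_k\to1$ and
$\sigma_{qk+s}/\sigma_{qk}\to1$ for $0\le s<q$.
\end{definition}

\section{Projection gradient algorithms for the MSMS-ICFP}\label{sec:main}

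The data of \cite{DGR} include functions $f$ on $\R^n$ and $g_j$ on $\R^{m_j}$,
and positive weights $\alpha_i$ and $\beta_h^j$. To treat both kinds of constraint
at once, let $\cI$ consist of all the indices $i$ and all the pairs $(j,h)$, and
put
\[
(K_\nu,B_\nu,f_\nu,w_\nu):=
\begin{cases}
(C_i,\,I,\,f,\,\alpha_i), & \nu=i,\\
(Q_h^j,\,A_j,\,g_j,\,\beta_h^j), & \nu=(j,h),
\end{cases}
\]
where $I$ is the identity. Constraint $\nu$ then reads $B_\nu x\in K_\nu(B_\nu x)$.
The following hypotheses are those of \cite[Proposition 3.7]{DGR}, which are
assumed in all of \cite[Theorems 3.2--3.6]{DGR}. They are in force from now on.

\begin{assumption}\label{ass}
For every $\nu\in\cI$:
\begin{itemize}
\item[(i)] $f_\nu$ is strongly convex and of class $\mathcal C^2$;
\item[(ii)] $K_\nu(y)=\tau_\nu(y)+\varOmega_\nu$, where $\tau_\nu$ is of class
$\mathcal C^1$ and $\varOmega_\nu$ is nonempty, closed and convex;
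\item[(iii)] with $y=B_\nu x$ and $u=P^{f_\nu}_{K_\nu(y)}(y)$, the maps
\[
U_\nu(x):=J_{\tau_\nu}(y)^T\big(\nabla f_\nu(u)-\nabla f_\nu(y)\big),\qquad
V_\nu(x):=\nabla^2f_\nu(y)(u-y)
\]
are Lipschitz continuous on $\R^n$, with constants $L_\nu$ and $M_\nu$.
\end{itemize}
\end{assumption}

\subsection{Analytical properties of the proximity function}

For a \emph{block}, that is, a nonempty set $S\subseteq\cI$, define
\[
p_S(x):=\sum_{\nu\in S}w_\nu\min_{u\in K_\nu(B_\nu x)}D_{f_\nu}(u,B_\nu x),
\qquad
G_S(x):=\sum_{\nu\in S}w_\nu B_\nu^T\big(U_\nu(x)-V_\nu(x)\big).
\]
By \eqref{eq:bregman}, $p_S\ge0$, and $p_S(x)=0$ exactly when $x$ satisfies all
the constraints in $S$. By the triangle inequality, $G_S$ is Lipschitz continuous
with constant
\[
\Lambda_S:=\sum_{\nu\in S}w_\nu\|B_\nu\|_2(L_\nu+M_\nu).
\]
We omit the subscript when $S=\cI$. Thus $\varTheta=p^{-1}(0)$, and $p$ and
$\Lambda$ are the function $p_{f,g}$ and the constant $L_{\nabla p_{f,g}}$ of
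\cite{DGR}. The next proof does not presuppose even the continuity of $p_S$.

\begin{proposition}\label{prop:descent}
If $L$ is a Lipschitz constant of $G_S$, then
\begin{equation}\label{eq:descent}
p_S(y)\le p_S(x)+\ip{G_S(x)}{y-x}+\frac L2\|y-x\|^2
\qquad\text{for all }x,y\in\R^n.
\end{equation}
Moreover, $p_S$ is differentiable and $\nabla p_S=G_S$.
\end{proposition}

\begin{proof}
For $\omega$ in the closed set $\varOmega:=\prod_{\nu\in S}\varOmega_\nu$, put
\[
\Phi(x,\omega):=\sum_{\nu\in S}w_\nu
D_{f_\nu}\big(\tau_\nu(B_\nu x)+\omega_\nu,\,B_\nu x\big).
\]
Then $p_S(x)=\min_{\omega\in\varOmega}\Phi(x,\omega)$. At a minimizer, the points
$\tau_\nu(B_\nu x)+\omega_\nu$ are the Bregman projections in
Assumption~\ref{ass}(iii). Hence \eqref{eq:partials} and the chain rule, with
$\omega$ held fixed, give
\begin{equation}\label{eq:frozen}
\nabla_x\Phi(x,\omega)=G_S(x)\qquad
\text{whenever $\omega$ minimizes $\Phi(x,\cdot)$ on $\varOmega$}.
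\end{equation}

Fix $x$, $y$ and $\varepsilon>0$, let $d:=y-x$, and consider
\[
H(s,\omega):=\Phi(x+sd,\omega)-s\ip{G_S(x)}{d}-\frac L2s^2\|d\|^2-\varepsilon s,
\qquad(s,\omega)\in[0,1]\times\varOmega.
\]
This function is continuous and, by \eqref{eq:bregman}, tends to $\infty$ with
$\|\omega\|$, uniformly in $s$. So it has a minimizer $(\bar s,\bar\omega)$. In
particular, $\bar\omega$ minimizes $\Phi(x+\bar sd,\cdot)$, and \eqref{eq:frozen}
gives
\[
\partial_sH(\bar s,\bar\omega)
=\ip{G_S(x+\bar sd)-G_S(x)}{d}-L\bar s\|d\|^2-\varepsilon\le-\varepsilon .
\]
A negative derivative at a minimizer forces $\bar s=1$. Consequently,
\[
p_S(y)-\ip{G_S(x)}{d}-\frac L2\|d\|^2-\varepsilon
=\min_\omega H(1,\omega)\le\min_\omega H(0,\omega)=p_S(x),
\]
and \eqref{eq:descent} follows as $\varepsilon\to0$. Exchanging $x$ and $y$ in
\eqref{eq:descent}, we also get
\[
p_S(y)-p_S(x)-\ip{G_S(x)}{d}\ge\ip{G_S(y)-G_S(x)}{d}-\frac L2\|d\|^2
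\ge-\frac{3L}2\|d\|^2 .
\]
The left-hand side is therefore $O(\|d\|^2)$, which proves that
$\nabla p_S(x)=G_S(x)$.
\end{proof}

For $L>0$ and $\lambda\in(0,2/L)$, we write $c_\lambda:=\lambda(1-\lambda L/2)$.
Note that $0<c_\lambda\le1/(2L)$.

\begin{lemma}\label{lem:step}
Let $p_S$ be convex, let $L>0$ be a Lipschitz constant of $G_S$, and let
$\lambda\in(0,2/L)$. Then $T:=I-\lambda G_S$ is nonexpansive. If $p_S(z)=0$, then
for all $x\in\R^n$,
\begin{equation}\label{eq:key}
\|Tx-z\|^2\le\|x-z\|^2-2c_\lambda\max\Big\{p_S(x),\ \frac1L\|G_S(x)\|^2\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta:=G_S(x)-G_S(y)$ and $u:=y+\Delta/L$. By convexity and
\eqref{eq:descent},
\[
p_S(x)+\ip{G_S(x)}{u-x}\le p_S(u)\le p_S(y)+\ip{G_S(y)}{u-y}+\frac L2\|u-y\|^2,
\]
that is, $\|\Delta\|^2/(2L)\le p_S(y)-p_S(x)+\ip{G_S(x)}{x-y}$. Adding the same
inequality with $x$ and $y$ exchanged gives $\|\Delta\|^2/L\le\ip{\Delta}{x-y}$.
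Hence
\[
\|Tx-Ty\|^2-\|x-y\|^2=-2\lambda\ip{\Delta}{x-y}+\lambda^2\|\Delta\|^2
\le-2c_\lambda\ip{\Delta}{x-y}\le0 .
\]
Now take $y=z$. Since $z$ minimizes $p_S$, we have $G_S(z)=0$, so $Tz=z$ and
$\Delta=G_S(x)$. The number $\ip{\Delta}{x-z}$ is at least $\|G_S(x)\|^2/L$, as
just shown, and at least $p_S(x)$, by convexity.
\end{proof}

\subsection{The simultaneous algorithm, its convergence and its rates}

In this subsection, $L$ is any positive Lipschitz constant of $G$. The choice made
in \cite{DGR} is $L=\Lambda$.

\begin{algorithm}[H]
\caption{The simultaneous projection gradient algorithm of \cite{DGR}}
\label{alg:sim}
\begin{algorithmic}[1]
\State \textbf{Input}: $x^0\in\R^n$ and $\lambda\in(0,2/L)$.
\For{$k=0,1,2,\dots$}
\State $x^{k+1}:=x^k-\lambda G(x^k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the iterates of Algorithm~\ref{alg:sim} have the
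following properties.
\begin{itemize}
\item[(a)] The sequence $\{p(x^k)\}$ is nonincreasing, and
\[
\sum_{k=0}^\infty\|\nabla p(x^k)\|^2\le\frac{p(x^0)}{c_\lambda},\qquad
\min_{0\le k\le N}\|\nabla p(x^k)\|^2\le\frac{p(x^0)}{c_\lambda(N+1)}
\quad(N\ge0).
\]
In particular, $\nabla p(x^k)\to0$, and $\nabla p$ vanishes at every accumulation
point of $\{x^k\}$.

\item[(b)] Let $p$ be convex and $\varTheta\ne\varnothing$, and put
$R_0:=\dist(x^0,\varTheta)$. Then $\{x^k\}$ converges to a point
$x^*\in\varTheta$, the sequence $\{\|\nabla p(x^k)\|\}$ is nonincreasing, and
\begin{equation}\label{eq:rates}
p(x^k)\le\frac{R_0^2}{2c_\lambda(k+1)},\qquad
\|\nabla p(x^k)\|^2\le\frac{LR_0^2}{2c_\lambda(k+1)}\qquad(k\ge0).
\end{equation}

\item[(c)] In the setting of (b), let $R_0>0$, and suppose that, for some $\mu>0$,
we have $p(x)\ge\frac\mu2\dist^2(x,\varTheta)$ whenever
$\dist(x,\varTheta)\le R_0$. Then $\mu\le L$,
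$\rho:=\sqrt{1-c_\lambda\mu}\in(0,1)$, and
\[
\dist(x^k,\varTheta)\le\rho^kR_0,\qquad\|x^k-x^*\|\le2\rho^kR_0\qquad(k\ge0).
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:descent}, $\nabla p=G$, and $\varTheta=p^{-1}(0)$ is
closed.

(a) Inequality \eqref{eq:descent} gives
$p(x^{k+1})\le p(x^k)-c_\lambda\|G(x^k)\|^2$. Sum over $k$, and use $p\ge0$ and
the continuity of $G$.

(b) The operator $I-\lambda G$ is nonexpansive, so the step lengths
$\|x^{k+1}-x^k\|=\lambda\|G(x^k)\|$ are nonincreasing. In view of (a), so is
$e_k:=\max\{p(x^k),\|G(x^k)\|^2/L\}$. By \eqref{eq:key},
\begin{equation}\label{eq:fejer}
\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2c_\lambda e_k\qquad\text{for all }z\in\varTheta.
\end{equation}
Taking $z$ nearest to $x^0$ and summing, we get
$2c_\lambda(k+1)e_k\le2c_\lambda(e_0+\dots+e_k)\le R_0^2$. This gives both bounds
in \eqref{eq:rates}. By \eqref{eq:fejer}, $\{x^k\}$ is bounded, so it has an
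accumulation point $x^*$, and $p(x^*)=0$ by \eqref{eq:rates}. Now \eqref{eq:fejer}
with $z=x^*$ shows that $\|x^k-x^*\|$ is nonincreasing. Hence $x^k\to x^*$.

(c) Inequality \eqref{eq:descent}, based at a point of $\varTheta$ nearest to
$x^0$, gives $\frac\mu2R_0^2\le p(x^0)\le\frac L2R_0^2$. So $\mu\le L$ and
$0<c_\lambda\mu\le1/2$. Let $z^k\in\varTheta$ be nearest to $x^k$, and put
$\delta_k:=\|x^k-z^k\|$. By \eqref{eq:fejer}, $\delta_k\le R_0$ and
\[
\delta_{k+1}^2\le\delta_k^2-2c_\lambda p(x^k)\le\rho^2\delta_k^2 .
\]
Thus $\delta_k\le\rho^kR_0$. Finally, \eqref{eq:fejer} with $z=z^k$, applied from
step $k$ onward, gives $\|x^*-z^k\|\le\delta_k$. Hence $\|x^k-x^*\|\le2\delta_k$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorems 3.2--3.5]{DGR}. Part (a) is
Theorems 3.2 and 3.4 there, and the convergence in (b) is Theorem 3.3. Theorem 3.5
there is stated in terms of $d_\lambda:=\lambda(2/L-\lambda)=2c_\lambda/L$. Its
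gradient bound coincides with ours. Its bound $R_0^2/(c_\lambda k)$ for $p(x^k)$
is more than twice ours. Its linear factor $\sqrt{1-d_\lambda\mu^2/4}$ exceeds
$\rho$, because $d_\lambda\mu^2/4=c_\lambda\mu^2/(2L)\le c_\lambda\mu/2$. If
$R_0=0$, then the iterates are constant and the growth condition places no
restriction on $\mu$, which is why (c) leaves this case out.
\end{remark}

\subsection{The cyclic algorithm and its convergence}

The proof does not depend on the order in which the constraints are visited, so we
allow an arbitrary sequence of blocks.

\begin{algorithm}[H]
\caption{The projection gradient algorithm with variable blocks}
\label{alg:blocks}
\begin{algorithmic}[1]
\State \textbf{Input}: $x^0\in\R^n$, blocks $S_k\subseteq\cI$ and step sizes
$\sigma_k>0$.
\For{$k=0,1,2,\dots$}
\State $x^{k+1}:=x^k-\sigma_kG_{S_k}(x^k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The cyclic algorithm of \cite{DGR} is the case
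\begin{equation}\label{eq:control}
\begin{gathered}
S_k=\{\,i(k),\,(j(k),h(k))\,\},\\
i(k)=(k\bmod r)+1,\quad j(k)=(k\bmod t)+1,\quad
h(k)=\big(\lfloor k/t\rfloor\bmod\ell_{j(k)}\big)+1 .
\end{gathered}
\end{equation}
These blocks have period $q:=\operatorname{lcm}\{r,t\ell_1,\dots,t\ell_t\}$, and
$S_0,\dots,S_{q-1}$ cover $\cI$.

\begin{theorem}\label{thm:blocks}
Let Assumption~\ref{ass} hold, let $\varTheta\ne\varnothing$, and let $L>0$.
Suppose that every $p_{S_k}$ is convex, that every $G_{S_k}$ is $L$-Lipschitz
continuous, and that $\sup_k\sigma_k<2/L$. Then the iterates of
Algorithm~\ref{alg:blocks} converge, and their limit satisfies every constraint
$\nu$ for which $\sum_{k:\,\nu\in S_k}\sigma_k=\infty$.
\end{theorem}

\begin{proof}
Put $v^k:=G_{S_k}(x^k)$. Sum \eqref{eq:key} over $k$ for a fixed $z\in\varTheta$.
Since $c_{\sigma_k}/\sigma_k$ is bounded away from zero, we find that $\{x^k\}$ is
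bounded and
\begin{equation}\label{eq:summable}
\sum_{k=0}^\infty\sigma_k\|v^k\|^2<\infty .
\end{equation}
Let $x^*$ be an accumulation point. Call a block $S\in\{S_k\mid k\ge0\}$
\emph{violated} if $p_S(x^*)>0$. For such a block, $x^*$ does not minimize the
convex function $p_S$, so $G_S(x^*)\ne0$. There are finitely many blocks, so there
is $\varepsilon>0$ such that
\begin{equation}\label{eq:violated}
\|G_S(x)\|\ge\varepsilon\qquad
\text{whenever $S$ is violated and }\|x-x^*\|<\varepsilon .
\end{equation}
The truncated distance $a_k:=\min\{\|x^k-x^*\|,\varepsilon\}$ satisfies
\[
a_{k+1}\le a_k+\varepsilon^{-1}\sigma_k\|v^k\|^2 .
\]
Indeed, this is trivial if $a_k=\varepsilon$, and it follows from \eqref{eq:key}
with $z=x^*$ if $S_k$ is not violated. In the remaining case, \eqref{eq:violated}
gives $\|x^{k+1}-x^k\|=\sigma_k\|v^k\|\le\varepsilon^{-1}\sigma_k\|v^k\|^2$.

Therefore $\limsup_ka_k\le a_m+\varepsilon^{-1}\sum_{k\ge m}\sigma_k\|v^k\|^2$ for
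every $m$. By \eqref{eq:summable}, the right-hand side tends to zero along a
subsequence with $x^m\to x^*$. Hence $x^k\to x^*$.

If $x^*$ fails constraint $\nu$, then every $S_k$ containing $\nu$ is violated. By
\eqref{eq:violated}, $\|v^k\|\ge\varepsilon$ for all large $k$ with $\nu\in S_k$,
and \eqref{eq:summable} gives $\sum_{k:\,\nu\in S_k}\sigma_k<\infty$.
\end{proof}

We now recover \cite[Theorem 3.6]{DGR}.

\begin{corollary}
Let Assumption~\ref{ass} hold, let $\varTheta\ne\varnothing$, and let
$p_{\{\nu\}}$ be convex for every $\nu\in\cI$. Put
$L:=\max_{i,j,h}\Lambda_{\{i,(j,h)\}}$, and let $\{\sigma_k\}\subset(0,2/L)$ be a
$q$-steering sequence. Then the iterates of Algorithm~\ref{alg:blocks} with the
blocks \eqref{eq:control} converge to a point of $\varTheta$.
\end{corollary}

\begin{proof}
Since $\sigma_k\to0$, we have $\sup_k\sigma_k<2/L$. The $q$ series
$\sum_k\sigma_{qk+s}$, $0\le s<q$, have asymptotically equal terms and an infinite
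total, so all of them diverge. Each $\nu\in\cI$ belongs to $S_{qk+s}$ for some
fixed $s$ and all $k$. By Theorem~\ref{thm:blocks}, the limit exists and satisfies
every constraint.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The convergence theory of the simultaneous and cyclic algorithms of \cite{DGR}
reduces to the inequalities \eqref{eq:descent} and \eqref{eq:key}. Apart from the
Lipschitz hypothesis of the theorems, the only property of the Bregman projection
that enters is its definition as a minimizer. Theorem~\ref{thm:blocks} also shows
that the cyclic algorithm needs no steering: any constant step size in $(0,2/L)$
suffices.

We have not reproved the remaining results of \cite{DGR}. These include the
regularity statements that hold without Assumption~\ref{ass}(iii), the
block-iterative method for fixed sets, and the projected method under local
assumptions. None of them is needed for the theorems proved here.

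\end{document}
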